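# Exact Optimal Regret Tails for Combinatorial Bandit Bayesian Optimization with Tensor Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

In combinatorial bandit Bayesian optimization (CBBO), a learner chooses a continuous input together with $k$ of the $T$ entries of a tensor output, and observes only those entries. The known high-probability regret bound after $N$ rounds is of order $\sqrt{TN\gamma_N}$ up to logarithms, where $\gamma_N$ is the maximum information gain. We determine the asymptotically best possible bound. We first show that, for a fixed number of tensor modes and every Matérn smoothness, the expected regret is $\tilde O(\sqrt N)$ with no factor depending on the number of entries or super-arms. For Gaussian kernels and Matérn kernels with $\nu>2$, we then prove that the smallest achievable probability of the event $\{R_N>B\sqrt N\}$ converges to $\Pr\big(\sigma^\star\sqrt{d^\star\chi^2_{d^\star}}>B\big)$. Here $\sigma^\star$ is an explicit effective noise level of the optimal super-arm, and $d^\star$ is the number of interior coordinates of the optimal input. We also find the limit law of the regret of every asymptotically Bayes-optimal policy.

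## 1 Introduction

Bayesian optimization (BO) maximizes an expensive function by placing a Gaussian process (GP) prior on it. Huang et al. (2026) extended BO to tensor outputs and introduced CBBO, in which each round also selects a *super-arm* of $k$ tensor entries. Their Theorem 2 states that, with probability at least $1-\delta$,
$$R_N=\tilde O\big(H\sqrt{TN\gamma_N}\big),\tag{1}$$
where $H$ is the norm of the linear scalarization and $\tilde O$ hides logarithms. Their Theorem 1 is the counterpart for fully observed tensors. With their estimates of $\gamma_N$, (1) is $\tilde O(HT\sqrt N)$ for the Gaussian kernel, and its exponent of $N$ exceeds $1/2$ for every Matérn kernel.

Sharper results exist for scalar outputs, but they leave two gaps. First, applying a scalar analysis to each super-arm separately introduces a dependence on $\binom Tk$. Second, the optimal high-probability bound is unknown even for one output. The upper bounds contain logarithms, and Iwazaki (2025) and Takeno & Iwazaki (2026) list a matching lower bound as open.

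We address both gaps on the cube $[0,1]^d$, with noise level $\tau$. Our contributions are the following:

- We give a finite-horizon bound $\tilde O(\tau H\sqrt N+\bar a)$ on the expected regret, where $\bar a$ is the signal scale. It holds for every Matérn smoothness, uniformly in $T$, $k$ and the core tensors (Theorem 1).
- For smooth kernels we compute the optimal limit of $\Pr(R_N>B\sqrt N)$ for every $B>0$ (Theorem 2). In particular, for large $N$, (1) can be replaced by
$$\Pr\Big(R_N\le \tau H\big(d+\sqrt{2d\log(1/\delta)}\big)\sqrt N\Big)\ge1-\delta.\tag{2}$$
- We show that all asymptotically Bayes-optimal policies share one limit law for $R_N/\sqrt N$. This law is suboptimal at every threshold $B$, with at most one exception.

Compared with (1), the bound (2) contains no $T$, no information gain, no logarithm of $N$ and no unspecified constant. To our knowledge, Theorem 2 is new even for $T=1$. The guarantees are for new policies, and we make no claim about the UCB rules of Huang et al.

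## 2 Related works

**Scalar BO:** Srinivas et al. (2010) proved the $\tilde O(\sqrt{N\gamma_N})$ bound. For $d=1$ and regular paths, Scarlett (2018) obtained $O(\sqrt{N\log N})$ and $\Omega(\sqrt N)$. Iwazaki (2025) and Takeno & Iwazaki (2026) proved high-probability $\tilde O(\sqrt N)$ bounds in every dimension for smooth kernels. Zheng (2026) obtained expected regret $O(\sqrt N\log\log N)$ for the Gaussian kernel by averaging the number of near-optimal grid cells over the prior. Our Lemma 1 is a count of that kind, made uniform over super-arms and extended to rough kernels.

**Multi-output and combinatorial GP bandits:** Nika et al. (2021) and Sandberg et al. (2023) study GP semi-bandits, and Wang & Jones (2026) study vector-valued measurements. Like (1), their bounds depend on the information gain.

**Local methods and optimal design:** Our elimination stage follows Kleinberg et al. (2008) and Scarlett (2018), and uses the barycentric spanners of Awerbuch & Kleinberg (2008). Refining a pilot maximizer by a local fit is classical; see Belitser et al. (2012). The link between dispersion of the queries and information appears in dynamic pricing (Keskin & Zeevi, 2014). The preprint arXiv:2612.11287 uses van Trees bounds to study sharp constants for expected regret in parametric models. Our effective noise level is a design value of the type introduced by Elfving (1952).

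Table 1 compares the closest results. Here $\nu=\infty$ denotes the Gaussian kernel.

*Table 1: Regret bounds under a GP prior.*

| Literature | Setting | Criterion | Upper bound | Lower bound |
|---|---|---|---|---|
| Takeno & Iwazaki (2026) | scalar, $\nu>2$ | tail | $\tilde O(\sqrt N)$ | none for general policies |
| Zheng (2026) | scalar, $\nu=\infty$ | mean | $O(\sqrt N\log\log N)$ | $\Omega(\sqrt N)$ |
| Huang et al. (2026) | CBBO | tail | $\tilde O(H\sqrt{TN\gamma_N})$ | none |
| **Theorem 1** | CBBO, $\nu>0$ | mean | $\tilde O(\tau H\sqrt N+\bar a)$ | Theorem 2 if $\nu>2$ |
| **Theorem 2** | CBBO, $\nu>2$ | tail and mean | exact limit | matching |

## 3 A regret bound free of the tensor size

Subsection 3.1 describes the model. Subsection 3.2 gives an elimination policy, which is also the first stage of the optimal policy in Section 4.

### 3.1 Tensor-output model

Let $\mathcal X=[0,1]^d$. Both kernel classes of Huang et al. (2026) correspond to
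$$\mathrm{vec}(\mathbf f(x))=\mu+Au(x),\qquad \mu\in\mathbb R^T,\quad A\in\mathbb R^{T\times m},$$
where $u_1,\dots,u_m$ are independent centered GPs. Column $l$ of $A$ is a vectorized core tensor, and the kernel $K_l$ of $u_l$ is proportional to the sum of the base kernels attached to that core. Thus $m$ is the number of modes in the non-separable case, and $m=1$ in the separable case. We allow any $m$, $A$ and $\mu$.

Let $\Lambda$ be a nonempty family of $k$-subsets of $[T]$. For $S\in\Lambda$, let $A_S$ and $\mu_S$ consist of the rows in $S$. In round $n$ the learner picks $(x_n,S_n)\in\mathcal X\times\Lambda$ and observes
$$y_n=\mu_{S_n}+A_{S_n}u(x_n)+\varepsilon_n,\qquad \varepsilon_n\sim\mathcal N(0,\tau^2\mathbf I_k),$$
with independent noise and $\tau>0$. Write the scalarization as $y\mapsto w^\top y$, and put $H=\|w\|$. The reward is
$$g_S(x)=b_S+a_S^\top u(x),\qquad b_S=w^\top\mu_S,\quad a_S=A_S^\top w.$$
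The case $k=T$ is the fully observed problem. We assume $\bar a=\max_S\|a_S\|_1>0$, since otherwise all rewards are known.

**Definition 1.** Let $g^\star=\max_{x,S}g_S(x)$. The *gap* of a pair is $\Delta(x,S)=g^\star-g_S(x)$, and the regret is $R_N=\sum_{n\le N}\Delta(x_n,S_n)$. A *policy* may randomize, and it knows $N$ and the model but not $u$.

**Assumption 1.** Each $K_l$ is a finite positive combination of Matérn and Gaussian kernels. We write $\nu_l\in(0,\infty]$ for the least smoothness occurring in $K_l$.

### 3.2 Grid elimination strategy

Let $N\ge3$, $L=\log^2N$, $s_l=\min\{\nu_l,2\}$ and $\epsilon_j=2^{-j}L\bar a$. Let $J$ be the least $j\ge0$ with $\epsilon_j\le\max\{\tau H/\sqrt N,\epsilon_0/N\}$. The mesh $h_j(S)$ is the largest $h\in\{1,\frac12,\frac14,\dots\}$ such that
$$L\sum_l|a_{S,l}|h^{s_l}\le\epsilon_j.\tag{3}$$
Put $\mathcal X_h=(h\mathbb Z)^d\cap\mathcal X$.

**Algorithm 1.**

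1. Set $\mathcal A_0=\{(z,S):z\in\{0,1\}^d,\ b_S\ge\max_{S'}b_{S'}-2\epsilon_0\}$.
2. At level $j=1,\dots,J$, take as candidates all $(z,S)$ such that $z\in\mathcal X_{h_j(S)}$ and $\|z-z'\|_\infty\le h_{j-1}(S)$ for some $(z',S)\in\mathcal A_{j-1}$. For $i=1,\dots,j$:
   - At each candidate input $z$, choose at most $m$ of its candidate super-arms whose vectors $a_S$ generate those of all the others with coefficients in $[-1,1]$.
   - Play each chosen pair $\lceil m^2\tau^2H^2L/\epsilon_i^2\rceil$ times and average $w^\top y-b_S$. Extend linearly to estimate $g_S(z)$ for all candidates.
   - Discard every candidate whose estimate is more than $3\epsilon_i$ below the largest estimate.

   The survivors form $\mathcal A_j$.
3. Play any pair in $\mathcal A_J$ in the remaining rounds.

The choice in step 2 is possible by Cramer's rule, using a basis of maximal volume. The algorithm stops at round $N$ if it has not finished.

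Its cost is governed by the number $Z_j$ of pairs $(z,h)$ such that $z\in\mathcal X_h$ and $\Delta(z,S)\le6\epsilon_j$ for some $S$ with $h_j(S)=h$.

**Lemma 1.** *Under Assumption 1, $\mathbb EZ_j\le CL^C$ for all $j\le J$, where $C$ depends only on $d$, $m$ and $K_1,\dots,K_m$.*

The proof, in Appendix B, takes no union bound over super-arms.

**Theorem 1.** *Under Assumption 1, Algorithm 1 satisfies, for every $N\ge3$,*
$$\mathbb ER_N\le C(\log N)^C\big(\tau H\sqrt N+\bar a\big),$$
*where $C$ depends only on $d$, $m$ and $K_1,\dots,K_m$.*

Appendix C contains the proof. For the sum of the selected entries, $H=\sqrt k$ and the leading term is $\tilde O(\tau\sqrt{kN})$.

## 4 Asymptotically optimal tensor-output CBBO

We now remove the logarithms and identify the constants. This requires twice differentiable paths.

**Assumption 2.** Every $\nu_l$ exceeds $2$. We fix $\alpha\in(0,1)$ with $\alpha<\min_l\nu_l-2$.

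This covers the Matérn-$5/2$ kernel used in the experiments of Huang et al.

### 4.1 Effective noise and effective dimension

A *class* $c$ is a maximal set of super-arms with the same pair $(b_S,a_S)$. We write $b_c,a_c,g_c$ for the common values. Members of a class earn the same reward but may reveal different information.

**Definition 2.** The *noise factor* of a class is
$$\kappa_c=\min\Big\{\sum_{S\in c}\|w_S\|:\ w_S\in\mathbb R^k,\ \sum_{S\in c}A_S^\top w_S=a_c\Big\}.\tag{4}$$

Clearly $\kappa_c\le H$, and $\kappa_c>0$ if $a_c\ne0$. If $c=\{S\}$, then $\kappa_c$ is the norm of the projection of $w$ onto the range of $A_S$.

For $x\in\mathcal X$, let $I(x)=\{i:0<x_i<1\}$. For $i\notin I(x)$, the *inward direction* is $(1-2x_i)e_i$. The symbol $\nabla_I$ denotes differentiation in the coordinates in $I$.

**Definition 3.** A path $u$ is *regular* if it has a unique optimal class $c^\star$ and, whenever $a_{c^\star}\ne0$, the following hold:

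- $g_{c^\star}$ has a unique maximizer $x^\star$;
- its inward derivatives at $x^\star$ are negative;
- $\nabla^2_{I(x^\star)}g_{c^\star}(x^\star)\prec0$.

We set $\sigma^\star=\tau\kappa_{c^\star}$ and $d^\star=|I(x^\star)|$, with $d^\star=0$ if $a_{c^\star}=0$.

**Lemma 2.** *Under Assumptions 1–2, $u$ is almost surely regular, and $\Pr(d^\star=d)>0$.*

The proof is in Appendix D.

### 4.2 Test-and-commit strategy

The policy locates the optimum roughly and tests whether the path is well conditioned there. If it is, the policy takes one Newton step and commits. Put
$$\eta=N^{-\alpha/100},\quad h_*=N^{-1/20},\quad r_0=8N^{-1/4}/\eta,\quad \rho=N^{-1/4}/\eta^2.$$
Let $j_0$ be the first level with $\epsilon_{j_0}\le N^{-1/2}/\eta$. The tuning parameters are fixed numbers $\lambda_{c,p}>0$, one for each class $c$ and each $0\le p\le d$.

**Algorithm 2** (for large $N$).

1. Run Algorithm 1 through level $j_0$. Pick a survivor, with input $z$ and class $c$. Put $I=I(z)$, $p=|I|$ and $\sigma=\tau\kappa_c$.
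2. Test that all survivors belong to $c$. If $a_c\neq0$, also test the following, in order.
   - All surviving inputs are within distance $r_0$ of $z$, and $z_i\in[\eta/2,1-\eta/2]$ for $i\in I$.
   - $\hat Q\succeq\eta\mathbf I$, and $\hat\beta_i\le-\eta/2$ for $i\notin I$. Here $\hat Q$ estimates $-\nabla_I^2g_c(z)$ and $\hat\beta_i$ estimates the $i$-th inward derivative. Both use forward differences of step $h_*$, with $\lceil N^{2/5}\rceil$ plays per point.

   If a test fails, *reject* and resume Algorithm 1. Otherwise *accept*.
3. If $a_c=0$ or $p=0$, play the chosen survivor to the end.
4. Otherwise let $x(t)=z+\hat Q^{-1/2}t$ for $t\in\mathbb R^I$, and let $n=\lambda_{c,p}\sigma\sqrt N/(2\rho^2)$. Take $(w_S)$ attaining (4). At each point $x(\pm\rho e_i)$, $i\in I$, play each $S\in c$ exactly $\lceil n\|w_S\|/\kappa_c\rceil$ times. From the sample means $\bar y_S$, form $\hat g_i^\pm=b_c+\sum_Sw_S^\top(\bar y_S-\mu_S)$.
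5. Let $\hat t$ be the projection of $\big((\hat g_i^+-\hat g_i^-)/(2\rho)\big)_{i\in I}$ onto the ball of radius $\rho$. Play $x(\hat t)$ with any $S\in c$ to the end.

Let $\xi_1,\dots,\xi_d$ be independent standard normal variables, independent of $u$. Put $\chi_p^2=\sum_{i\le p}\xi_i^2$ and
$$W_\lambda(\sigma,p)=\frac\sigma2\Big(\lambda p+\frac{\chi_p^2}{\lambda}\Big).$$
The two terms are the costs of step 4 and step 5, in units of $\sqrt N$.

**Proposition 1.** *Under Assumptions 1–2, Algorithm 2 can be coupled with $\xi$ so that*
$$R_N/\sqrt N\le W_{\lambda_{c^\star,d^\star}}(\sigma^\star,d^\star)+\mathcal E_N,\qquad \mathcal E_N\ge0,\quad\mathbb E\mathcal E_N=\tilde O(\eta).$$

A *loss* is a bounded, nondecreasing, Lipschitz function $\ell$ on $[0,\infty)$ with $\ell(0)=0$. For deterministic $\sigma$ and $p$, let $\Phi_\ell(\sigma,p)=\inf_{\lambda>0}\mathbb E\,\ell(W_\lambda(\sigma,p))$.

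**Proposition 2.** *Under Assumptions 1–2, every sequence of policies and every loss satisfy*
$$\liminf_{N\to\infty}\mathbb E\,\ell(R_N/\sqrt N)\ge\mathbb E\,\Phi_\ell(\sigma^\star,d^\star).$$

These propositions are proved in Appendices D and E. Together they give the main result, in which infima run over all policies $\pi$.

**Theorem 2.** *Suppose that Assumptions 1–2 hold.*

*(i) For every $B>0$,*
$$\lim_{N\to\infty}\Big(\inf_\pi\Pr(R_N>B\sqrt N)\Big)=\Pr\Big(\sigma^\star\sqrt{d^\star\chi^2_{d^\star}}>B\Big).$$
*Algorithm 2 attains this limit with $\lambda_{c,p}=B/(\tau\kappa_cp)$ whenever $\kappa_cp>0$. In particular, for each $\delta\in(0,1)$ it can be tuned so that (2) holds for all large $N$.*

*(ii) For every loss, $\inf_\pi\mathbb E\,\ell(R_N/\sqrt N)\to\mathbb E\,\Phi_\ell(\sigma^\star,d^\star)$.*

*(iii) We have $\inf_\pi\mathbb ER_N/\sqrt N\to\mathbb E[\sigma^\star d^\star]>0$. Every sequence of policies attaining this limit satisfies*
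$$R_N/\sqrt N\ \longrightarrow\ \tfrac12\sigma^\star\big(d^\star+\chi^2_{d^\star}\big)\quad\text{in distribution},$$
*and attains the limit in (i) for at most one value of $B$.*

Appendix F contains the proof. The theorem holds for every $m$, so (2) also covers full-rank priors, such as independent entries.

**Remark 1.** Theorem 2 gives the exact value of tensor feedback. For $k=T$ there is one class, with noise factor $\kappa$. A learner who records only $w^\top y_n$ faces a scalar problem with noise level $\tau H$, so its optimal mean and quantile constants are larger by the factor $H/\kappa$. If $m=1$, $A=(1,\dots,1)^\top$ and $w=e_1$, this factor is $\sqrt T$.

## 5 Conclusion and discussion

We have found the asymptotically optimal high-probability regret for smooth tensor-output CBBO, and a finite-horizon bound that is uniform in the tensor size. Both results assume a cube, a known prior and a known horizon. Theorem 2 fixes the model as $N\to\infty$, so the horizon from which (2) holds depends on the model and on $\delta$. Our policies enumerate super-arms, and we make no claim of computational efficiency. We do not determine the exact constants for $\nu\le2$ or for an unknown horizon.

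## A Gaussian preliminaries

In Appendices A–C, constants depend only on $d$, $m$, the kernels and, where it appears, $\alpha$. A quantity is *negligible* if it is $O(N^{-q})$ for every $q$. We use standard facts on Gaussian measures from Bogachev (1998) and Adler & Taylor (2007).

Regard $u$ as a stationary process on $\mathbb R^d$. The spectral density $q_l$ of $u_l$ is continuous and positive. It is of order $(1+\|\omega\|)^{-2\nu_l-d}$ if $\nu_l<\infty$, and decays faster than every power otherwise. The Cameron–Martin space $\mathcal H$ of $u$ has squared norm proportional to $\sum_l\int|\hat\psi_l|^2/q_l$. This norm is translation invariant.

**Path bounds.** By (3), $h_0(S)=1$ and $h_{j-1}(S)/C\le h_j(S)\le h_{j-1}(S)$. Since $J\le\lceil\log_2N\rceil$, all meshes lie in a fixed range $[N^{-C},1]$. Let $\Omega_0$ be the event that, for all $l$ and all dyadic $h$ in this range,
$$\sup_{\mathcal X}|u_l|\le L,\qquad \sup_{\|t\|_\infty\le h,\ x\pm t\in\mathcal X}|u_l(x+t)+u_l(x-t)-2u_l(x)|\le Lh^{s_l}.\tag{5}$$
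The second difference has variance at most
$$\int\min\{16,|\omega^\top t|^4\}\,q_l(\omega)\,d\omega\le Ch^{2s_l}\log N,$$
and its canonical metric is Hölder in $(x,t)$. Dudley's bound therefore gives expected supremum at most $Ch^{s_l}\log N$. By the Borell–TIS inequality, $\Pr(\Omega_0^c)$ is negligible.

Under Assumption 2, $\int\|\omega\|^{4+2\alpha'}q_l<\infty$ for some $\alpha'>\alpha$. Hence $u_l\in C^{2,\alpha}(\mathcal X)$ almost surely, and its norm has Gaussian tails by Fernique's theorem. In Appendix D we add the conditions $\|u_l\|_{C^{2,\alpha}}\le L$ to $\Omega_0$.

**Shifts.** For $0\ne\psi\in\mathcal H$, we can write $u=u^\perp+\zeta\psi/\|\psi\|_{\mathcal H}$, with $\zeta$ standard normal and independent of $u^\perp$. The law of $u+\psi$ has density $\exp(\|\psi\|_{\mathcal H}\zeta-\|\psi\|_{\mathcal H}^2/2)$ with respect to that of $u$. Splitting at $\zeta=L$ gives, for $\|\psi\|_{\mathcal H}\le1$ and every measurable $F$,
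$$\Pr(u+\psi\in F)\le e^{L\|\psi\|_{\mathcal H}}\Pr(u\in F)+\Pr(\zeta>L-1).\tag{6}$$
The last term is negligible.

**A test function.** Let $\varphi$ be the Fourier transform of an even, smooth, compactly supported probability density on $\mathbb R^d$. It is a real Schwartz function with $\varphi(0)=1$, $\nabla\varphi(0)=0$ and $|\varphi|<1$ away from $0$. Its Hessian at $0$ is negative definite, so $1-\varphi(x)\ge\|x\|^2/C$ on $[-1,1]^d$. For $v\in\mathbb R^m$, $s>0$ and any polynomial $P$, the function $vP(x)\varphi(x/s)$ belongs to $\mathcal H$, because its Fourier transform is smooth and compactly supported.

## B The proof of Lemma 1

There are $O(\log N)$ meshes, and $h=1$ contributes at most $2^d$. Fix $h\le1/2$. If $h_j(S)=h$, then (3) fails at $2h$, so some $l$ satisfies
$$|a_{S,l}|h^{s_l}\ge\epsilon_j/(4mL).\tag{7}$$
Split these super-arms into at most $2m$ groups, according to $l$ and the sign of $a_{S,l}$. Fix a group $\Gamma$, and put
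$$G=\max_{S\in\Gamma}g_S,\qquad E_z=\{G(z)\ge g^\star-6\epsilon_j\}.$$
Since $Z_j\le N^C$ always, it suffices to show that $\sum_{z\in\mathcal X_h}\Pr(E_z\cap\Omega_0)\le CL^C$.

**Case 1: $\nu_l\ge2$.** Let $S$ be the first member of $\Gamma$ that attains $G(z)$. It is a function of $u(z)$. On $E_z\cap\Omega_0$ and for $i\in I(z)$, both increments $g_S(z\pm he_i)-g_S(z)$ are at most $6\epsilon_j$. By (3) and (5), their sum is at least $-\epsilon_j$. Hence
$$|g_S(z+he_i)-g_S(z-he_i)|\le13\epsilon_j,\qquad i\in I(z).$$

The kernels are even, so the central differences of $u$ at $z$ are independent of $u(z)$. Given $u(z)$, the differences above thus form a Gaussian vector. Its variance in a direction $t$ is at least
$$4a_{S,l}^2\int_{[-1,1]^d}\Big(\sum_it_i\sin(h\omega_i)\Big)^2q_l(\omega)\,d\omega\ge a_{S,l}^2h^2\|t\|^2/C.$$
Here we bounded $q_l$ below and used the orthogonality of the sines on the cube. Bounding the Gaussian density and applying (7) gives $\Pr(E_z\cap\Omega_0)\le(CLh)^{|I(z)|}$. At most $2^dh^{-|I|}$ grid points have $I(z)=I$, so the sum is at most $CL^d$.

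**Case 2: $\nu_l<2$.** Put $r=h(C_1L^2)^{1/\nu_l}$ for a large constant $C_1$. If $r>1$, the grid has at most $CL^C$ points. Otherwise fix a smooth $\phi$ supported in $(-1,1)^d$ with $\phi(0)=1$, and set
$$\psi_z(x)=\pm28mLh^{\nu_l}\phi((x-z)/r)\,e_l,$$
with the sign of the group. Fourier scaling gives $\|\psi_z\|_{\mathcal H}\le CL(h/r)^{\nu_l}\le1/L$.

By (7), adding $\psi_z$ raises $G(z)$ by at least $7\epsilon_j$. It leaves $G$ unchanged at sup-distance at least $r$ from $z$. So $u\in E_z$ implies $u+\psi_z\in F_z$, where $F_z$ is the set of paths for which all maximizers of $G$ lie within sup-distance $r$ of $z$.

By (6), $\Pr(E_z)\le3\Pr(F_z)$ up to a negligible term. A path belongs to at most $(2r/h+1)^d\le CL^C$ of the sets $F_z$. Summing over $z$ completes the proof. ∎

## C The proof of Theorem 1

Let the algorithm run to completion, with $N$ rounds in its last step. This can only increase the regret. Let $\Omega$ be the event that $\Omega_0$ holds and that every average formed by the algorithm lies within $\sqrt L$ standard deviations of its conditional mean. There are at most $N^C$ averages, so $\Pr(\Omega^c)$ is negligible.

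Every pair played has gap at most $2\epsilon_0+2\bar a\max_l\sup_{\mathcal X}|u_l|$. By Cauchy–Schwarz, the first $N$ rounds contribute at most $C\bar a$ to $\mathbb ER_N$ on $\Omega^c$.

Now work on $\Omega$. Every estimate in inner step $i$ has error at most $\epsilon_i$. Let $(x^\star,S^\star)$ be any optimal pair, and let $z_j$ be obtained by rounding each coordinate of $x^\star$ to the nearest multiple of $h_j(S^\star)$. We claim that
$$(z_j,S^\star)\in\mathcal A_j,\qquad \Delta\le6\epsilon_j\ \text{ on }\mathcal A_j.\tag{8}$$

Since $0$ and $1$ are grid values, the reflection $2x^\star-z_j$ lies in $\mathcal X$. By (3) and (5),
$$\Delta(z_j,S^\star)\le\Delta(z_j,S^\star)+\Delta(2x^\star-z_j,S^\star)\le\epsilon_j.$$
Also $|g_S-b_S|\le\epsilon_0$. So step 1 retains $S^\star$, and every retained super-arm has gap at most $4\epsilon_0$ at every input. This proves (8) for $j=0$.

Suppose (8) holds at level $j-1$. Then $(z_j,S^\star)$ is a candidate at level $j$, because $\|z_j-z_{j-1}\|_\infty\le h_{j-1}(S^\star)$. In inner step $i$ its estimate is at least $g^\star-2\epsilon_i$, and no estimate exceeds $g^\star+\epsilon_i$. It therefore survives. Every survivor has estimate at least $g^\star-5\epsilon_i$, and hence gap at most $6\epsilon_i$. This proves (8).

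Pairs played in inner step $i$ have gap at most $12\epsilon_i$. By (8) and $h_j\ge h_{j-1}/C$, level $j$ involves at most $CZ_{j-1}$ inputs. Its regret is thus at most
$$CZ_{j-1}\sum_{i\le j}\epsilon_i\Big(1+\frac{\tau^2H^2L}{\epsilon_i^2}\Big)\le CZ_{j-1}\Big(\epsilon_0+\frac{\tau^2H^2L}{\epsilon_j}\Big).\tag{9}$$
We have $\epsilon_j\ge\tau H/(2\sqrt N)$ for $1\le j\le J$. The last step costs at most $6N\epsilon_J\le6(\tau H\sqrt N+\epsilon_0)$. Summing (9) and applying Lemma 1 proves the theorem. ∎

## D The proofs of Lemma 2 and Proposition 1

From now on constants may depend on the whole model and on the tuning, and $N$ is large. We have $\epsilon_{j_0}\asymp N^{-1/2}/\eta$ and $\epsilon_J\asymp N^{-1/2}$. Meshes and gaps depend on $S$ only through its class. If $a_c=0$, then $h_j(c)=1$. Otherwise
$$h_j(c)^2\asymp\epsilon_j/L,\qquad N^{-1/4}\le h_{j_0}(c)\le r_0/\sqrt d.$$

**Part 1. Badly separated points are rare.** Let $j_0\le j\le J$. Call $(z,c)$ *near-optimal* at level $j$ if $z\in\mathcal X_{h_j(c)}$ and $\Delta(z,c)\le6\epsilon_j$. Call such a pair *separated* if it satisfies (S1) and, when $a_c\ne0$, also (S2) and (S3):

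- (S1) $\max_xg_{c'}(x)\le g_c(z)-\eta$ for all $c'\neq c$.
- (S2) $g_c(x)\le g_c(z)+6\epsilon_j-\eta\|x-z\|^2$ for all $x\in\mathcal X$.
- (S3) $z_i\in[\eta,1-\eta]$ for $i\in I(z)$, and $|\partial_ig_c(z)|\ge\eta$ for $i\notin I(z)$.

Let $Y_j$ count the near-optimal pairs that are not separated. We show that
$$\mathbb EY_j\le C\eta L^{d+1}.\tag{10}$$

Fix $c$ and $h=h_j(c)$. Near-optimality of $(z,c)$ implies the event $E=\{\max g_c\le g_c(z)+6\epsilon_j\}$. Taylor expansion towards $z\pm he_i$ shows that $E\cap\Omega_0$ is contained in
$$D_z=\{|\partial_ig_c(z)|\le CLh\ \text{ for all }i\in I(z)\}.$$
If $a_c\neq0$, then $\nabla g_c(z)$ is a nondegenerate Gaussian vector whose law does not depend on $z$. If $a_c=0$, then $I(z)$ is empty. In both cases $\Pr(D_z)\le(CLh)^{|I(z)|}$, and so $\sum_z\Pr(D_z)\le CL^d$.

*Failure of (S1).* If $a_{c'}=a_c$, then $g_{c'}-g_c$ is a fixed nonzero constant, and near-optimality implies (S1) for this $c'$. Otherwise put $v=a_{c'}-a_c$. Failure forces $V=\max g_{c'}-g_c(z)$ into $[-\eta,\eta]$.

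Take $\psi(x)=v\varphi((x-z)/s)$, with a constant $s$ so large that $a_{c'}^\top\psi(x)-a_c^\top\psi(z)\ge\|v\|^2/2$ on $\mathcal X$. Decompose $u$ along $\psi$ as in Appendix A. Since $\nabla\psi(z)=0$, the event $D_z$ depends only on $u^\perp$. Given $u^\perp$, the variable $V$ increases in $\zeta$ at rate at least $1/C$. Hence $\Pr(D_z,\,|V|\le\eta)\le C\eta\Pr(D_z)$.

*Failure of (S2).* Let $E'\subseteq E$ be the event (S2), and let $\psi(x)=C_2\eta\,a_c\varphi(x-z)$. If $C_2$ is a large constant, $u\in E$ implies $u+\psi\in E'$. By (6), up to negligible terms,
$$\Pr(E\setminus E')\le(e^{C\eta L}-1)\Pr(E)\le C\eta L\Pr(D_z).$$

*Failure of (S3).* At most $2\eta/h$ grid values in $(0,1)$ are within $\eta$ of an endpoint. The points with such a coordinate contribute at most $C\eta L^d$ to $\sum_z\Pr(D_z)$. For $i\notin I(z)$, the density bound gives $\Pr(D_z,\,|\partial_ig_c(z)|<\eta)\le C\eta(CLh)^{|I(z)|}$.

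Summing over $z$, $c$ and $c'$ proves (10).

**Part 2. The test.** Let $\Omega$ also cover the averages used in the test. On $\Omega$, the finite differences have bias $O(Lh_*^\alpha)$ and noise $O(\sqrt LN^{-1/5}h_*^{-2})$. Since $h_*^\alpha=\eta^5$, at every $x\in\mathcal X$ with $\|x-z\|\le h_*$ we have
$$\|\hat Q+\nabla_I^2g_c(x)\|\le CL\eta^5,\qquad|\hat\beta_i-(1-2z_i)\partial_ig_c(x)|\le CL\eta^5.\tag{11}$$

*Claim A. On $\Omega$, if some level $j\in[j_0,J]$ has a separated pair $(z',c')$, the test accepts.*

By (S1) and (8), all survivors at level $j_0$ belong to $c'$, so $c=c'$. Suppose that $a_c\ne0$. By (S2) and (8), each surviving input $x$ satisfies $\eta\|x-z'\|^2\le12\epsilon_{j_0}$. Hence $\|x-z'\|\le r_0/2$. This gives the distance condition, and $z_i\in[\eta/2,1-\eta/2]$ for $i\in I(z')$.

Let $i\notin I(z')$. If the inward derivative at $z'$ were at least $\eta$, a step of length $\eta/(CL)$ would gain more than $6\epsilon_j$, which is impossible. By (S3) it is therefore at most $-\eta$, and it stays below $-\eta/2$ within distance $r_0$ of $z'$. If $z_i\ne z_i'$, resetting $z_i$ to $z_i'$ would gain at least $\eta h_{j_0}(c)/2>6\epsilon_{j_0}$, contradicting (8). Thus $z_i=z_i'$ and $I=I(z')$, and (11) gives $\hat\beta_i\le-\eta/2$.

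Finally, add (S2) at the two points $z'\pm h_*t$, for a unit vector $t\in\mathbb R^I$. This gives
$$t^\top\nabla_I^2g_c(z')t\le-2\eta+12\epsilon_j/h_*^2+CL\eta^5=-(2-o(1))\eta.$$
By (11), $\hat Q\succeq\eta\mathbf I$. This proves Claim A.

*Claim B. On $\Omega$, acceptance implies that $u$ is regular and $c^\star=c$. If $a_c\neq0$, it also implies $\|x^\star-z\|\le2r_0$, $I(x^\star)=I$, and $x_i^\star=z_i$ for $i\notin I$.*

By (8), every optimal pair has class $c$. If $a_c\ne0$, its input is within $r_0+\sqrt d\,h_{j_0}(c)\le2r_0$ of $z$. In that region the coordinates in $I$ are interior. By (11), the inward derivatives there are negative and $\nabla_I^2g_c$ is negative definite. Claim B follows.

By Claim A, rejection on $\Omega$ implies $1\le Z_j\le Y_j$ for all $j\in[j_0,J]$. By (10), rejection has probability $\tilde O(\eta)$. Claim B now shows that $u$ is regular with probability at least $1-\tilde O(\eta)$. Letting $N\to\infty$ proves the first statement of Lemma 2.

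For the second statement, take $a_c$ of maximal Euclidean norm and let $x_0$ be the center of $\mathcal X$. Consider the path $Ma_c\varphi(\cdot-x_0)\in\mathcal H$. For large $M$, the pair $(x_0,c)$ beats all boundary inputs and all constant classes by a positive margin. This persists in a sup-norm neighborhood, which has positive probability because its center lies in $\mathcal H$. Lemma 2 follows.

**Part 3. Regret bound.** The following contributions have expectation $\tilde O(\eta\sqrt N)$:

- the event $\Omega^c$, as in Appendix C;
- the levels up to $j_0$, by (9) and Lemma 1;
- the test, which costs $O(LN^{2/5})$ on $\Omega$;
- all rounds after a rejection, by (9), (10) and $1\le Z_j\le Y_j$.

By Claim B, step 3 costs nothing on $\Omega$. It remains to treat steps 4 and 5 on $\Omega$.

Write $\lambda=\lambda_{c,p}$, $\phi(t)=g_c(x(t))$ and $x^\star=x(t^\star)$. Since $\|\hat Q\|\le CL$, Claim B gives $\|t^\star\|\le C\sqrt L\eta\rho$. If $\|t\|\le\rho$, then $\|x(t)-z\|\le\rho\eta^{-1/2}\le h_*$. So $x(t)\in\mathcal X$, and (11) gives $\|\nabla^2\phi(t)+\mathbf I\|\le CL\eta^4\le\eta^3$. As $\nabla\phi(t^\star)=0$, on this ball we get
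$$g^\star-\phi(t)\le\tfrac{1+\eta}2\|t-t^\star\|^2,\qquad\|\nabla\phi(t)-(t^\star-t)\|\le2\eta N^{-1/4}.\tag{12}$$
Step 4 therefore costs at most
$$2p(n+|c|)\,\tfrac{1+\eta}2(\rho+\|t^\star\|)^2\le\big(\tfrac12\lambda p\sigma+\tilde O(\eta)\big)\sqrt N.$$

Given $u$ and the past, the estimates $\hat g_i^\pm$ are independent and Gaussian, with means $\phi(\pm\rho e_i)$. Their variances are at most $\tau^2\sum_S\|w_S\|\kappa_c/n=\sigma^2/n$. So the $i$-th difference quotient has variance at most $\sigma^2/(2n\rho^2)=\sigma/(\lambda\sqrt N)$. By (12), its mean is $t_i^\star+O(\eta N^{-1/4})$.

Take $\xi_1,\dots,\xi_p$ to be the standardized errors of these quotients, and draw all unused $\xi_i$ independently. Then $\xi$ is standard normal and independent of $u$. Projection does not increase the distance to $t^\star$, so step 5 costs at most
$$N\frac{1+\eta}2\Big(\sqrt{\frac{\sigma\chi_p^2}{\lambda\sqrt N}}+C\eta N^{-1/4}\Big)^2\le\Big(\frac{\sigma\chi_p^2}{2\lambda}+C\eta(1+\chi_d^2)\Big)\sqrt N.$$
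Since $(c,p)=(c^\star,d^\star)$ by Claim B, Proposition 1 follows. ∎

## E The proof of Proposition 2

We first bound the regret, path by path, by an information term plus a squared gradient. We then show that the same information term limits how concentrated the posterior of that gradient can be.

**Part 1. A pathwise inequality.** Fix $\theta\in(0,1)$ and a regular path $u_0$ with $d^\star\ge1$. Let $c$ and $z$ be its optimal class and input. Put $I=I(z)$, $p=|I|$ and $\sigma=\tau\kappa_c$. Let $Q=-\nabla_I^2g_c(z)$, computed at $u_0$, and write $\|x\|_Q^2=x_I^\top Qx_I$.

As a function of $a_c$, the minimum (4) is a norm on the span of the rows of the matrices $A_S$, $S\in c$. A supporting functional at $a_c$ gives $v\in\mathbb R^m$ with
$$a_c^\top v=\kappa_c,\qquad\|A_Sv\|\le1\quad\text{for }S\in c.\tag{13}$$

Choose a small box $\mathcal K=\{x\in\mathcal X:\|x-z\|_\infty\le r\}$ on which, for the path $u_0$:

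- the coordinates in $I$ stay in $(0,1)$;
- the derivatives in the inward directions of $z$ are negative;
- $\|Q^{-1/2}\nabla_I^2g_c\,Q^{-1/2}+\mathbf I\|<\theta/3$.

Call a pair *local* if it lies in $\mathcal K\times c$. By uniqueness and compactness, there are $\Delta_0>0$ and a $C^2$-neighborhood $U$ of $u_0$ on which these conditions persist and all nonlocal pairs have gap at least $\Delta_0$. For $u\in U$, the optimal class is $c$, the maximizer lies in $\mathcal K$ and on the face $F=\{x\in\mathcal X:x_i=z_i\text{ for }i\notin I\}$, and $d^\star=p$. Shrink $U$ so that also $\|x^\star-z\|_Q^2\le\Delta_0$.

Consider any $N$ actions. Let $\tilde x_n$ be the projection of $x_n$ onto $F$ if round $n$ is local, and let $\tilde x_n=z$ otherwise. Put $\bar x=N^{-1}\sum_n\tilde x_n$ and
$$D=\sum_{n=1}^ND_n,\qquad D_n=\|A_{S_n}v\|^2\,\varphi\Big(\frac{x_n-\bar x}s\Big)^2(x_n-\bar x)_I(x_n-\bar x)_I^\top.$$
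Since $\|x\|\varphi(x)$ is bounded, $\mathrm{tr}(QD_n)\le Cs^2$. Fix $s>0$ so small that $Cs^2\le\Delta_0$.

Let $u\in U$. In a nonlocal round,
$$2\Delta(x_n,S_n)\ge\|\tilde x_n-x^\star\|_Q^2+\mathrm{tr}(QD_n).$$
In a local round, projection onto $F$ does not decrease the reward. The Hessian bound and (13) then give
$$2\Delta(x_n,S_n)\ge(1-\theta/3)\|\tilde x_n-x^\star\|_Q^2,\qquad \mathrm{tr}(QD_n)\le\|\tilde x_n-\bar x\|_Q^2.$$
Sum over $n$ and use the identity
$$\sum_n\|\tilde x_n-x^\star\|_Q^2=\sum_n\|\tilde x_n-\bar x\|_Q^2+N\|\bar x-x^\star\|_Q^2.$$
Put $Y=Q^{-1/2}\nabla_Ig_c(\bar x)$. The Hessian bound gives $\|Y\|\le(1+\theta/3)\|\bar x-x^\star\|_Q$. We obtain
$$2R_N\ge(1-\theta)\big(\mathrm{tr}(QD)+N\|Y\|^2\big)\qquad\text{for }u\in U.\tag{14}$$
The quantities $\bar x$, $D$ and $Y$ are defined for all paths, and the first two depend only on the actions.

**Part 2. The posterior of $Y$.** Add $n_0$ auxiliary observations of fixed values $u_l(x')$, with independent unit-variance Gaussian noise. They serve only the analysis, and $n_0$ will not depend on $N$. Let $\mathcal F_N$ be generated by them, the policy's randomization and its history. The action probabilities cancel in Bayes' formula. So the posterior given $\mathcal F_N$ is Gaussian, with the covariance of the realized design treated as fixed.

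For a fixed design with observations $\mathcal L_i(u)+\mathcal N(0,\tau_i^2)$, every continuous linear functional $\mathcal L$ and every nonzero $\psi\in\mathcal H$ satisfy
$$\mathrm{Var}(\mathcal L(u)\mid\text{data})\ge\frac{\mathcal L(\psi)^2}{\|\psi\|_{\mathcal H}^2+\sum_i\mathcal L_i(\psi)^2/\tau_i^2}.\tag{15}$$
To see this, let $\beta_i$ be the regression weights and put $\mathcal L'=\mathcal L-\sum_i\beta_i\mathcal L_i$. The left side equals $\mathrm{Var}\,\mathcal L'(u)+\sum_i\beta_i^2\tau_i^2$. Since $\mathcal L'(\psi)^2\le\|\psi\|_{\mathcal H}^2\mathrm{Var}\,\mathcal L'(u)$, Cauchy–Schwarz applied to $\mathcal L(\psi)=\mathcal L'(\psi)+\sum_i\beta_i\mathcal L_i(\psi)$ gives (15).

Inequality (15) holds for all $\mathcal L$ and $\psi$ at once, so both may depend on the design. For $t,t'\in\mathbb R^I$, take
$$\psi(x)=v\,\varphi((x-\bar x)/s)\,t^\top(x-\bar x)_I,\qquad\mathcal L(u)=t'^\top\nabla_I(a_c^\top u)(\bar x).$$
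By (13), $\mathcal L(\psi)=\kappa_ct'^\top t$. The denominator in (15) is at most $\tau^{-2}t^\top(D+C_0\mathbf I)t$. Here $C_0>0$ may depend on $n_0$ and on the choices in Part 1, but not on $N$ or the data. Choosing $t=(D+C_0\mathbf I)^{-1}t'$ gives
$$\mathrm{Cov}(Y\mid\mathcal F_N)\succeq\sigma^2\tilde D^{-1},\qquad\tilde D=Q^{1/2}(D+C_0\mathbf I)Q^{1/2}.$$

We now use two classical comparisons.

- If a Gaussian vector has any mean and covariance at least $\Sigma$, its norm stochastically dominates that of $\mathcal N(0,\Sigma)$ (Anderson, 1955).
- For $\beta_i>0$, the sum $\sum_{i\le p}\beta_i\xi_i^2$ stochastically dominates $(\prod_i\beta_i)^{1/p}\chi_p^2$ (Okamoto, 1960; see also Yu, 2011).

Together with the AM–GM inequality, they show that given $\mathcal F_N$, the variable $\|Y\|^2$ stochastically dominates $\sigma^2p\,\chi_p^2/\mathrm{tr}\tilde D$. Put
$$\tilde R=\frac{\mathrm{tr}\tilde D+N\|Y\|^2}{2\sqrt N},\qquad\lambda=\frac{\mathrm{tr}\tilde D}{p\sigma\sqrt N}.$$
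Then $\lambda$ is $\mathcal F_N$-measurable, and $\tilde R$ conditionally dominates $W_\lambda(\sigma,p)$. Hence
$$\mathbb E[\ell(\tilde R)\mid\mathcal F_N]\ge\Phi_\ell(\sigma,p).\tag{16}$$

**Part 3. Averaging over the prior.** Let $V\subseteq U$ be a Borel set and let $\delta>0$. A sequence of auxiliary observations that visits every $u_l(x')$, with $x'$ rational, infinitely often determines $u$ on $\mathcal X$ almost surely. By martingale convergence, there are $n_0$ and an event $\hat V$, determined by the first $n_0$ of them, such that $\Pr(\{u\in V\}\triangle\hat V)\le\delta$. Since $\hat V\in\mathcal F_N$, (16) gives
$$\mathbb E[\ell(\tilde R)\mathbf 1_{u\in V}]\ge\Pr(u\in V)\,\Phi_\ell(\sigma,p)-2\delta\sup\ell.$$

Let $\omega_\ell(\theta)=\sup_{x\ge0}[\ell(x)-\ell((1-\theta)x)]$. It tends to $0$ with $\theta$, because $\ell$ is bounded, monotone and Lipschitz. By (14), $R_N/\sqrt N\ge(1-\theta)\tilde R-C_0\,\mathrm{tr}Q/\sqrt N$ on $\{u\in V\}$. Letting $N\to\infty$ and then $\delta\to0$ yields
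$$\liminf_N\mathbb E\big[\ell(R_N/\sqrt N)\mathbf 1_{u\in V}\big]\ge\mathbb E\big[(\Phi_\ell(\sigma^\star,d^\star)-\omega_\ell(\theta))\mathbf 1_{u\in V}\big].$$

The space $C^2(\mathcal X;\mathbb R^m)$ is separable, so countably many neighborhoods $U$ cover the regular paths with $d^\star\ge1$. Make them disjoint, and sum the last inequality using Fatou's lemma. Paths with $d^\star=0$ have $\Phi_\ell=0$, and irregular paths form a null set by Lemma 2. Letting $\theta\to0$ completes the proof. ∎

## F The proof of Theorem 2

**(i)** Put $W^\star=\sigma^\star\sqrt{d^\star\chi^2_{d^\star}}$. By AM–GM, $W_\lambda(\sigma,p)\ge\sigma\sqrt{p\chi_p^2}$ for all $\lambda$. Applying Proposition 2 to losses that increase to $\mathbf 1_{(B,\infty)}$ gives
$$\liminf_N\Pr(R_N>B\sqrt N)\ge\Pr(W^\star>B)$$
for every sequence of policies.

With the stated tuning, Proposition 1 gives
$$R_N/\sqrt N\le\frac B2+\frac{(W^\star)^2}{2B}+\mathcal E_N.$$
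Since $\mathcal E_N\to0$ in probability and $W^\star$ has no atom at $B$, the matching upper bound follows.

Finally, $W^\star\le\tau H\sqrt d\,\|\xi\|$. Gaussian concentration and $\mathbb E\|\xi\|<\sqrt d$ give
$$\Pr\big(\|\xi\|>\sqrt d+\sqrt{2\log(1/\delta)}\big)<\delta.$$
This inequality is strict, so (2) holds for all large $N$.

**(ii)** The lower bound is Proposition 2. For the upper bound, apply Proposition 1 with each of the finitely many $\lambda_{c,p}$ chosen to nearly attain $\Phi_\ell(\tau\kappa_c,p)$, and use that $\ell$ is Lipschitz.

**(iii)** Proposition 1 with $\lambda_{c,p}=1$ gives $\mathbb ER_N/\sqrt N\le\mathbb E[\sigma^\star d^\star]+o(1)$.

For the converse, fix a loss $\ell_0$ and $\varepsilon\ge0$, and apply Proposition 2 to $\ell=\min\{\cdot,M\}+\varepsilon\ell_0$. For $\sigma p>0$, the function $\lambda\mapsto\mathbb E\,\ell(W_\lambda(\sigma,p))$ extends continuously to the compact interval $[0,\infty]$ and increases with $M$. Its minimum therefore converges to the minimum of the limit. So every sequence of policies satisfies
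$$\liminf_N\mathbb E\Big[\frac{R_N}{\sqrt N}+\varepsilon\ell_0\Big(\frac{R_N}{\sqrt N}\Big)\Big]\ge\mathbb E\,\Psi_\varepsilon(\sigma^\star,d^\star),\tag{17}$$
where
$$\Psi_\varepsilon(\sigma,p)=\inf_{\lambda>0}\Big\{\frac{\sigma p}2\Big(\lambda+\frac1\lambda\Big)+\varepsilon\,\mathbb E\,\ell_0(W_\lambda(\sigma,p))\Big\}.$$
Taking $\varepsilon=0$ proves the limit of the optimal mean. It is positive by Lemma 2.

Now suppose that a sequence of policies attains this limit. As $\varepsilon\downarrow0$, the minimizing $\lambda$ tends to $1$ whenever $\sigma p>0$, so
$$\frac{\Psi_\varepsilon(\sigma,p)-\sigma p}{\varepsilon}\to\mathbb E\,\ell_0(W_1(\sigma,p)).$$
Both sides vanish when $\sigma p=0$. Subtract $\mathbb E[\sigma^\star d^\star]$ from (17), divide by $\varepsilon$ and let $\varepsilon\downarrow0$. This gives
$$\liminf_N\mathbb E\,\ell_0(R_N/\sqrt N)\ge\mathbb E\,\ell_0(W_1(\sigma^\star,d^\star)).$$

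The variables $R_N/\sqrt N$ are tight, because their means are bounded. As $\ell_0$ was arbitrary, every subsequential limit stochastically dominates $W_1(\sigma^\star,d^\star)$. By Fatou's lemma, its mean is at most $\mathbb E[\sigma^\star d^\star]=\mathbb EW_1(\sigma^\star,d^\star)$. The two laws are therefore equal.

For the last claim, use Lemma 2 to choose $\sigma>0$ with $\Pr(\sigma^\star=\sigma,\ d^\star=d)>0$. On this event, $W^\star\le B<W_1(\sigma,d)$ holds exactly when
$$2B/\sigma-d<\chi_d^2\le B^2/(\sigma^2d).$$
This has positive probability unless $B=\sigma d$. Since $W_1(\sigma^\star,d^\star)\ge W^\star$ always, the limiting tail probability strictly exceeds the optimum in (i) for every other $B$. ∎
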